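# Classification with Label Distribution Learning at Optimal Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained by Label Distribution Learning (LDL) is often used as a classifier. For the maximum entropy model with $m$ labels and $n$ instances of norm at most $R$, Wang and Geng bounded the excess error probability by the empirical absolute loss plus $O(m^2R/\sqrt n)$. General multi-class theory reduces $m^2$ to $\sqrt m$, up to logarithms, but keeps the rate $n^{-1/2}$. We show that this rate is forced by always predicting the highest label, and that it improves if the runner-up is occasionally predicted instead. Firstly, under a noise condition with exponent $\alpha\ge0$, the remainder becomes $(mR^2/n)^{(1+\alpha)/(2+\alpha)}$, with no logarithm and no dependence on the dimension. Secondly, in dimension $D$ it becomes $\tilde O((mD/n)^{2/3})$ for every distribution. Thirdly, two jointly trained models have excess error at most the best absolute risk plus $\tilde O(mD/n)$. In all three bounds the loss has coefficient one and the model may be misspecified. Finally, we prove that the three exponents of $n$ are optimal.

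## 1 Introduction

Label Distribution Learning [Geng, 2016] supervises each instance with a distribution over the labels. In many applications only one label is needed at test time, so it matters how well a fitted distribution classifies. The main theorem of [Wang and Geng, 2019a], their Theorem 3, answers this for the maximum entropy model $h_W$. With probability at least $1-\delta$, every $W$ with rows of norm at most one satisfies

$$\mathcal E(\arg\max h_W)\le \hat L(W)+\frac{4\sqrt2\,m^2R}{\sqrt n}+6\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{1}$$

Here $\mathcal E$ is the error probability minus that of the Bayes classifier, and $\hat L$ is the absolute loss on the training set, which we read as an average.

The proof of (1) has two steps: the plug-in theorem bounds $\mathcal E$ by the absolute risk, and uniform convergence bounds the risk. The second step costs $n^{-1/2}$ even for a single model. We therefore strengthen the first step. A small amount of randomization leaves slack in the plug-in inequality, and the slack absorbs most of the sampling error.

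Our contributions are the following.

1) We prove two new plug-in theorems, one for a single model and one for a pair of models (Theorems 1 and 2).
2) We give bounds of the form (1), uniform over $W$ and with coefficient one. Their remainders are $O((mR^2/n)^{(1+\alpha)/(2+\alpha)})$ under noise exponent $\alpha$ (Theorem 3 and Corollary 1), and $\tilde O((mD/n)^{2/3})$ with no noise condition (Theorem 4). With the best absolute risk in place of $\hat L$, the remainder is $\tilde O(mD/n)$ (Theorem 5).
3) We prove lower bounds (Theorem 6). The first rate is minimax optimal in $m$, $R$ and $n$ simultaneously when $R\ge2\log m$. The exponents $2/3$ and $1$ are optimal as well. The highest-label rule cannot beat $n^{-1/2}$ in (1).

Section 2 reviews earlier work and Section 3 introduces the prediction rules. Section 4 gives the bounds, and Section 5 concludes. Two proofs are deferred to the appendices.

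## 2 Related Work

The link between absolute loss and classification goes back to the plug-in theorem [Devroye *et al.*, 1996]. It was brought to LDL by [Wang and Geng, 2019b] and used by [Wang and Geng, 2019a] to design the algorithm LDL4C and to prove (1). Later, [Wang and Geng, 2021a; 2021b] proposed and analyzed further margin-based objectives.

The best improvement of (1) that we know of comes from general multi-class theory. The absolute loss is Lipschitz in the maximum norm of the scores, so [Lei *et al.*, 2019] and [Foster and Rakhlin, 2019] give the remainder $R\sqrt{m/n}$ times logarithmic factors. Optimistic bounds for self-bounding losses [Reeve and Kabán, 2020] and for halfspaces [Larsen and Schalburg, 2025] are faster when the training loss vanishes, but return to $n^{-1/2}$ otherwise. Fast plug-in rates under a noise condition were obtained by [Audibert and Tsybakov, 2007] when the conditional distribution belongs to the model. We use their noise condition, and our lower bounds use the same standard hypercube method.

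Our proofs build on three other ideas.

- Randomizing a prediction so that a *surrogate gap* pays for the cost of learning is due to [van der Hoeven, 2020]; see also [Sakaue *et al.*, 2024]. These works compare mistakes with a convex loss on hard labels. Here the Bayes error is subtracted and the loss is not convex in $W$.
- Fast rates from pairs of models appear in aggregation [Audibert, 2007] and, closest to Theorem 5, in classification with abstention [Bousquet and Zhivotovskiy, 2021]. They rely on a strongly convex loss or a discount for abstaining, and we have neither. Our training objective resembles negative correlation learning [Liu and Yao, 1999] and Q-aggregation [Lecué and Rigollet, 2014].
- Lemma 2 combines Gaussian perturbation of the weights [Langford and Shawe-Taylor, 2002; McAllester, 2003] with PAC-Bayesian chaining [Audibert and Bousquet, 2007].

## 3 The Proposed Method

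### 3.1 Preliminary

Instances $x\in\mathbb R^D$ satisfy $\|x\|_2\le R$, and the labels are $1,\dots,m$ with $m\ge2$. The label distribution $d_x$ is the conditional distribution of the label given $x$. We observe i.i.d. instances $x_1,\dots,x_n$ together with the $d_{x_i}$. Write $P$ and $P_n$ for population and sample averages.

Let SF be the softmax function. For $W\in\mathbb R^{m\times D}$ define

$$h_W(x)=\mathrm{SF}(Wx),\qquad \ell_W(x)=\|h_W(x)-d_x\|_1\in[0,2],$$

and put $L(W)=P\ell_W$ and $\hat L(W)=P_n\ell_W$. Let $\mathcal W$ be the set of matrices whose rows have norm at most one, as in (1).

The gap of label $j$ under a distribution $d$ is $g_j=\max_kd_k-d_j$. A prediction drawn from $q$ has regret $r(q,d)=\sum_jq_jg_j$. The excess error probability $\mathcal E$ of a classifier is the population average of its regret.

Let $\Delta$ be the smallest positive gap, with $\Delta=1$ if there is none. The *noise condition* with exponent $\alpha\ge0$ and constant $A$ is

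$$P(\Delta\le s)\le As^\alpha\qquad\text{for all }s>0. \tag{2}$$

Every distribution satisfies (2) with $\alpha=0$ and $A=1$. Ties between labels are broken in a fixed order throughout.

### 3.2 Classification via the Runner-up

Fix a nonincreasing function $\lambda:[0,\infty)\to[0,1/4]$. Given a model output $u$, let $a$ be its highest label, let $b$ be the highest remaining label, and put $\mu=u_a-u_b$. The *runner-up rule* $q_\lambda(u)$ predicts $b$ with probability $\lambda(\mu)$, and predicts $a$ otherwise.

**Theorem 1.** *For any distributions $u$ and $d$, with $\ell=\|u-d\|_1$,*

$$r(q_\lambda(u),d)\le \mathbf 1\{\ell\ge\Delta/2\}\Big(\ell-\frac12\inf_{\mu'\ge0}\big[\mu'+\lambda(\mu')\ell\big]\Big)+\sup_{g\ge\Delta}g\,\lambda(g/2).$$

*Proof.* Taking $\mu'=0$ shows that the expression in parentheses is at least $7\ell/8$. Write $\lambda=\lambda(\mu)$ and $z=d-u$. The positive and negative parts of $z$ each have total mass $\ell/2$.

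Suppose $g_a>0$, and let $y$ maximize $d$. Then $y\ne a$, so $u_y\le u_b$. Hence $g_a\le z_y-z_a-\mu$ and $g_b\le z_y-z_b$. In particular $\ell\ge g_a\ge\Delta$. Since $\lambda\le1-\lambda$,

$$r\le z_y-(1-\lambda)z_a-\lambda z_b-(1-\lambda)\mu\le\frac\ell2+(1-\lambda)\frac\ell2-\frac\mu2=\ell-\frac{\mu+\lambda\ell}2 .$$

Suppose $g_a=0$. Then $r=\lambda g_b$, and we may assume $g_b>0$, so that $\Delta\le g_b\le\mu+\ell$. If $\mu\ge g_b/2$, then $r\le g_b\lambda(g_b/2)$. Otherwise $\ell>g_b/2\ge\Delta/2$ and $r\le g_b/4\le\ell/2$. □

The infimum is the gain over the classical inequality $r\le\ell$, and the supremum is the price of randomizing. Neither depends on $m$.

### 3.3 Classification via Two Models

With two models, their disagreement tells us when to randomize, and the price disappears. Given outputs $u$ and $u'$, put

$$c=\frac{u+u'}2,\qquad v_j=\frac{|u_j-u'_j|}2,\qquad \bar v=\sum_jv_j .$$

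Let $a$ maximize $c_j$, and let $b$ maximize $c_j+v_j$ over $j\ne a$. The *two-model rule* $q(u,u')$ predicts $a$ if $(c_b+v_b)-(c_a-v_a)\le2\bar v/3$. Otherwise it chooses between $a$ and $b$ by a fair coin.

**Theorem 2.** *For any distributions $u$, $u'$ and $d$,*

$$r(q(u,u'),d)\le\tfrac12\|u-d\|_1+\tfrac12\|u'-d\|_1-\tfrac16\|u-u'\|_1 .$$

*Proof.* Let $z_j$ be the point of $[c_j-v_j,c_j+v_j]$ nearest to $d_j$. The right-hand side equals $2\bar v/3+\|d-z\|_1$. Every label $y$ satisfies $d_y-\langle q,d\rangle\le z_y-\langle q,z\rangle+\|d-z\|_1$. It therefore suffices to show that $z_y-\langle q,z\rangle\le2\bar v/3$ for all $y$.

If the rule predicts $a$, this follows from the choice of $b$. Otherwise the nonnegative numbers $\theta=c_a-c_b$ and $\theta'=\bar v-v_a-v_b$ satisfy $\theta+\theta'<\bar v/3$. For $y\in\{a,b\}$, the quantity to be bounded is at most $|z_a-z_b|/2\le(\theta+\bar v)/2\le2\bar v/3$. For any other $y$ we have $z_y\le c_a+\theta'$, so

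$$z_y-\frac{z_a+z_b}2\le\theta'+\frac\theta2+\frac{\bar v-\theta'}2\le\frac{2\bar v}3. \qquad\square$$

This suggests rewarding disagreement during training. With $\Gamma_{W,W'}(x)=\|h_W(x)-h_{W'}(x)\|_1$, we solve

$$\min_{W,W'\in\mathcal W}\ T(W,W')=\hat L(W)+\hat L(W')-\tfrac16P_n\Gamma_{W,W'} . \tag{3}$$

## 4 Theoretical Results

We use two standard facts. The first is

$$\|\mathrm{SF}(z)-\mathrm{SF}(z')\|_1\le\|z-z'\|_\infty. \tag{4}$$

Indeed, at output $u$ the derivative in direction $v$ has norm $\sum_ju_j|v_j-\langle u,v\rangle|\le\sqrt{\mathrm{Var}_u(v)}\le\|v\|_\infty$. The second is a PAC-Bayesian inequality.

**Lemma 1.** *Fix a prior $\pi$, a number $\gamma>0$, and functions $\xi_V(x)$ with $\gamma|\xi_V|\le1/2$. With probability at least $1-\delta$, every distribution $Q$ of $V$ satisfies*

$$\mathbb E_QP\xi_V\le\mathbb E_QP_n(\xi_V+\gamma\xi_V^2)+\frac{\mathrm{KL}(Q\|\pi)+\log(1/\delta)}{\gamma n}.$$

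*Proof.* For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$, so $Pe^{-\gamma\xi_V-\gamma^2\xi_V^2}\le e^{-\gamma P\xi_V}$. Put $F=n\gamma[P\xi_V-P_n(\xi_V+\gamma\xi_V^2)]$. By independence, $\mathbb E_\pi e^F$ has expectation at most one. Apply Markov's inequality and the Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|\pi)+\log\mathbb E_\pi e^F$. □

### 4.1 Dimension-free Generalization

Fix $p>0$ and $\epsilon\in(0,1/4]$. For $t\in\mathcal T=\{1,\frac12,\frac14,\dots\}$ define

$$\lambda_t(\mu)=\epsilon\min\{1,(t/\mu)^{p+1}\},\qquad \rho_t(x)=\min\{1,(t/\Delta(x))^p\}.$$

Let $q_{t,W}$ be the runner-up rule with function $\lambda_t$, applied to $h_W$. The average $P_n\rho_t$ measures the fraction of near-ties in the training set, and can be computed from it.

**Theorem 3.** *There is a constant $C$, depending only on $p$ and $\epsilon$, such that the following holds for every distribution. With probability at least $1-\delta$, for all $W\in\mathbb R^{m\times D}$ and all $t\in\mathcal T$,*

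$$\mathcal E(q_{t,W})\le\hat L(W)+C\left(t\,P_n\rho_t+\frac{R^2\|W\|_F^2+\log(e/\delta)}{nt}\right). \tag{5}$$

The bound covers the output of any training method, including LDL4C. The part that depends on $W$ is a regularized absolute loss, of the form of model (2) in [Wang and Geng, 2019a].

The proof cuts the loss into dyadic layers. One layer is handled by the next lemma, which is proved in Appendix A.

**Lemma 2.** *Fix $s>0$, $N\ge1$, an integer $J\ge1$ and a set $B$ of instances, and put $\eta=2^{-J}s$. Let $f(v,x)$ be nondecreasing and 1-Lipschitz in $v\ge0$, vanish for $v\le s$, and satisfy $0\le f\le s\mathbf 1_B(x)$. Write $f_W(x)=f(\ell_W(x),x)$. With probability at least $1-\delta$, for all $W$,*

$$\begin{aligned}Pf_W\le{}&P_nf_W+2\eta\,P_n(\ell_W\ge s/2)+6Jse^{-N}\big(P(B)+P_n(B)\big)\\&+\frac{40NJ^2R^2\|W\|_F^2+2Js^2\log(J/\delta)}{n\eta}.\end{aligned}\tag{6}$$

*Proof of Theorem 3.* The value of $C$ may change from line to line.

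*Step 1: a surrogate with slack.* Put $\beta=1/(p+2)$ and $\omega(v)=\min\{v,\,t(v/t)^\beta\}$. This function is nondecreasing and 1-Lipschitz, and $\omega(2v)\le2\omega(v)$.

Direct substitution gives $\lambda_t(\omega(v))\,v=\epsilon\,\omega(v)$. Considering $\mu\ge\omega(v)$ and $\mu<\omega(v)$ separately, we obtain $\mu+\lambda_t(\mu)v\ge\epsilon\,\omega(v)$ for all $\mu\ge0$. Also, for $g\ge\Delta$,

$$g\lambda_t(g/2)\le2\epsilon t\min\{1,(2t/g)^p\}\le Ct\rho_t .$$

Let $\theta(x)=\max\{t,\Delta(x)/4\}$ and

$$\phi(v,x)=\min\big\{v-\tfrac\epsilon2\omega(v),\ 2(v-\theta(x))_+\big\}.$$

As a function of $v$, this is nondecreasing and 2-Lipschitz. It vanishes for $v\le\theta$ and equals $v-\frac\epsilon2\omega(v)$ for $v\ge2\theta$. If $\Delta/2\le v<2\theta$, then $\theta=t$ and $\Delta<4t$, so $v\le2\cdot4^pt\rho_t$. Writing $\phi_W(x)=\phi(\ell_W(x),x)$, Theorem 1 now gives

$$\mathcal E(q_{t,W})\le P\phi_W+Ct\,P\rho_t. \tag{7}$$

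*Step 2: layers.* For $0\le k\le\log_2(1/t)$, let $s_k=2^kt$ and

$$f_k(v,x)=\tfrac12\big[\phi(\min\{\max\{v,s_k\},2s_k\},x)-\phi(s_k,x)\big].$$

Then $\phi=2\sum_kf_k$ for $v\in[0,2]$. Each $f_k$ satisfies the assumptions of Lemma 2 with $s=s_k$ and $B_k=\{\Delta<8s_k\}$. Moreover $\mathbf 1_{B_k}\le2^{p(k+3)}\rho_t$.

Put $c_0=\epsilon(1-2^{-\beta})/16$. Let $J_k$ be the least integer for which $\eta_k=2^{-J_k}s_k$ is at most $c_0\omega(s_k)=c_02^{\beta k}t$. Then

$$1\le J_k\le C(k+1),\qquad \eta_k\ge c_02^{\beta k}t/2 .$$

Apply Lemma 2 with $N_k=(p+2)(k+1)$ and failure probability $\delta_k=\delta ts_k/8$. Summed over all $k$ and $t$, these probabilities total at most $\delta/2$. We add the inequalities (6), multiply by two, and bound the three kinds of error term.

Firstly, for every $v\ge0$,

$$4\sum_{k:\,s_k\le2v}\eta_k\le\frac{4c_0\,\omega(2v)}{1-2^{-\beta}}\le\frac\epsilon2\omega(v)\le v-\phi(v,x).$$

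So $P_n\phi_W$ and the terms $4\eta_kP_n(\ell_W\ge s_k/2)$ together are at most $\hat L(W)$.

Secondly, $J_ks_ke^{-N_k}\mathbf 1_{B_k}\le C(k+1)2^{-k}t\rho_t$. The terms involving $B_k$ therefore sum to at most $Ct(P\rho_t+P_n\rho_t)$.

Thirdly, $1/(ts_k)=2^k/s_k^2$ and $s_k\le1$, so $s_k^2\log(J_k/\delta_k)\le C(k+1)\log(e/\delta)$. The remaining terms sum to at most

$$C\,\frac{R^2\|W\|_F^2+\log(e/\delta)}{nt}\sum_{k\ge0}(k+1)^32^{-\beta k},$$

and the series converges.

*Step 3: replacing $P\rho_t$.* Apply Lemma 1 to the single function $\rho_t$, with $\gamma=1/2$ and failure probability $\delta t/4$. With probability at least $1-\delta/2$, for all $t\in\mathcal T$,

$$tP\rho_t\le\tfrac32tP_n\rho_t+\frac{2t\log(4/(\delta t))}n\le\tfrac32tP_n\rho_t+\frac{C\log(e/\delta)}n .$$

Combining this with (7) and Step 2 proves (5). □

The polynomial tail of $\lambda_t$ makes the slack grow geometrically from layer to layer. This is why no logarithm remains.

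**Corollary 1.** *Let $\kappa=(mR^2+\log(e/\delta))/n$, and let $\hat t$ minimize $tP_n\rho_t+\kappa/t$ over $\mathcal T$. Suppose (2) holds with some $\alpha<p$. With probability at least $1-2\delta$, for all $W\in\mathcal W$,*

$$\mathcal E(q_{\hat t,W})\le\hat L(W)+C'\kappa^{\frac{1+\alpha}{2+\alpha}}, \tag{8}$$

*where $C'$ depends only on $p,\epsilon,\alpha,A$. The highest-label rule satisfies (8) with the right-hand side divided by $1-\epsilon$.*

*Proof.* Since $\mathcal E\le1$, we may assume $\kappa\le1$. Take $t\in\mathcal T$ within a factor two of $\kappa^{1/(2+\alpha)}$. By (2),

$$P\rho_t\le\int_0^1P(\Delta\le tz^{-1/p})\,dz\le\frac{Ap}{p-\alpha}\,t^\alpha .$$

Lemma 1 for $-\rho_t$, with $\gamma=1/2$, gives $P_n\rho_t\le2P\rho_t+4\kappa$ with probability at least $1-\delta$. Now use (5), the bound $\|W\|_F^2\le m$, and the minimality of $\hat t$.

The rule $q_{\hat t,W}$ predicts the highest label with probability at least $1-\epsilon$ at every instance. Hence $(1-\epsilon)\mathcal E(\arg\max h_W)\le\mathcal E(q_{\hat t,W})$. □

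The choice of $\hat t$ uses neither $\alpha$ nor $A$. With no noise condition, the remainder in (8) is $O(\sqrt\kappa)$. For every $\alpha>0$ it is $o(n^{-1/2})$.

There is also a bound in expectation. Let $\hat W$ minimize $\hat L$ over $\mathcal W$, so that $\mathbb E\hat L(\hat W)\le\min_{\mathcal W}L$. Choose $t$ as in the last proof, with $(mR^2+1)/n$ in place of $\kappa$. Integrating (5) over $\delta$ gives

$$\mathbb E\,\mathcal E(q_{t,\hat W})\le\min_{\mathcal W}L+C'\Big(\frac{mR^2+1}n\Big)^{\frac{1+\alpha}{2+\alpha}}. \tag{9}$$

### 4.2 Generalization without a Noise Condition

In a fixed dimension, the rate $n^{-1/2}$ can be improved for every distribution. Put

$$\nu=\frac{mD\log(1+2nR)+\log(e/\delta)}n .$$

Cover each row of $W$ at radius $1/(nR)$. By the volume bound and (4), there is a set $\mathcal N\subseteq\mathcal W$ with $|\mathcal N|\le(1+2nR)^{mD}$ such that every $W\in\mathcal W$ has some $W'\in\mathcal N$ with $\sup_x\Gamma_{W,W'}(x)\le1/n$.

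**Theorem 4.** *Fix $t\in(0,1]$ and let $\lambda(\mu)=\frac t4\mathbf 1\{\mu\le t\}$. With probability at least $1-\delta$, for all $W\in\mathcal W$,*

$$\mathcal E(q_\lambda\circ h_W)\le\hat L(W)+\frac{t^2}2P(\Delta\le2t)+\frac{16\nu}t .$$

*In particular, for every distribution, $t=\min\{1,\nu^{1/3}\}$ gives*

$$\mathcal E(q_\lambda\circ h_W)\le\hat L(W)+17\nu^{2/3}.$$

*Under (2), $t=\min\{1,\nu^{1/(3+\alpha)}\}$ gives the remainder $(2^\alpha A+16)\,\nu^{(2+\alpha)/(3+\alpha)}$.*

*Proof.* The infimum in Theorem 1 is at least $\min\{t\ell/4,t\}=t\ell/4$. Therefore

$$\mathcal E(q_\lambda\circ h_W)\le(1-t/8)L(W)+\tfrac{t^2}2P(\Delta\le2t).$$

Apply Lemma 1 with $\gamma=t/16$ and the uniform prior on $\mathcal N$. For all $W'\in\mathcal N$,

$$L(W')\le(1+t/8)\hat L(W')+\frac{16\log(|\mathcal N|/\delta)}{nt}.$$

Multiply by $1-t/8$ and pass from $W'$ to $W$, at a cost of at most $2/n$. This gives $(1-t/8)L(W)\le\hat L(W)+16\nu/t$. The two special cases follow by substitution if $\nu\le1$, and are trivial otherwise. □

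**Theorem 5.** *Let $(\hat W,\hat W')$ solve (3). For every distribution, with probability at least $1-\delta$,*

$$\mathcal E\big(q(h_{\hat W},h_{\hat W'})\big)\le\min_{\mathcal W}L+32\nu .$$

*Proof.* Let $U$ minimize $L$ over $\mathcal W$, and define

$$\xi_{W,W'}=\tfrac12(\ell_W+\ell_{W'})-\tfrac16\Gamma_{W,W'}-\ell_U .$$

By the triangle inequality, $|\xi_{W,W'}|\le2$ and $|\xi_{W,W'}|\le\frac23(\Gamma_{W,U}+\Gamma_{W',U})$. Write $\hat\xi=\xi_{\hat W,\hat W'}$. By Theorem 2, it suffices to prove $P\hat\xi\le32\nu$.

Minimality gives $T(\hat W,\hat W')\le\frac12T(\hat W,U)+\frac12T(U,\hat W')$. After rearranging,

$$P_n\hat\xi\le-\tfrac1{12}P_n(\Gamma_{\hat W,U}+\Gamma_{\hat W',U})\le-\tfrac18P_n|\hat\xi| .$$

Apply Lemma 1 with $\gamma=1/16$ and the uniform prior on $\mathcal N^2$, noting that $\gamma\xi^2\le|\xi|/8$. Replacing a pair by its neighbor in $\mathcal N^2$ changes $\xi$ by at most $4/(3n)$. Hence

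$$P\hat\xi\le P_n\big(\hat\xi+\tfrac18|\hat\xi|\big)+\frac{16\log(|\mathcal N|^2/\delta)+3}n\le32\nu. \qquad\square$$

### 4.3 Optimality

A *learner* is any procedure that maps the training set to a possibly randomized classifier. It need not use the maximum entropy model. The following theorem is proved in Appendix B.

**Theorem 6.** *Fix $\alpha\ge0$. In (i) and (ii), the distribution satisfies (2) with $A=1$.*

*(i) Let $R\ge2\log m$ and let $D$ be sufficiently large. For every learner there is a distribution with $\min_{\mathcal W}L=0$ and*

$$\mathbb E\,\mathcal E\ge c_\alpha\min\{1,mR^2/n\}^{\frac{1+\alpha}{2+\alpha}},$$

*where $c_\alpha>0$ depends only on $\alpha$.*

*(ii) Let $m=D=2$ and $R=1$, and let $n$ be sufficiently large. For every learner there is a distribution such that, with probability at least $1/10$,*

$$\mathcal E\ge\min_{\mathcal W}\hat L+(18n)^{-\frac{2+\alpha}{3+\alpha}}.$$

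*(iii) Let $D,n\ge3$ and $R\ge2m^2\sqrt D\log(mn)$. For every learner there is a distribution with*

$$\mathbb E\,\mathcal E\ge\min_{\mathcal W}L+\tfrac1{144}\min\{1,mD/n\}.$$

*(iv) Let $m=2$ and $D=R=1$, and let $n$ be sufficiently large. There is a distribution with $\Delta>0.46$ everywhere such that, with probability at least $1/10$, every minimizer $\hat W$ of $\hat L$ over $\mathcal W$ satisfies*

$$\mathcal E(\arg\max h_{\hat W})\ge\hat L(\hat W)+\frac1{4\sqrt n}.$$

Part (i) matches (9) up to a constant. Part (ii) shows that the exponents in Theorem 4 are optimal, and part (iii) matches Theorem 5 up to its logarithm. Part (iv) shows that the prediction rule must change before the rate in (1) can improve, even when there are no near-ties.

## 5 Conclusions

The rate $n^{-1/2}$ in the error probability bound for LDL comes from always predicting the highest label. Occasionally predicting the runner-up gives the rate $n^{-(1+\alpha)/(2+\alpha)}$ in any dimension, and $n^{-2/3}$ up to a logarithm in a fixed dimension with no noise condition. Training two models gives the rate $1/n$, up to a logarithm, relative to the best absolute risk. All three exponents are optimal.

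These results are statistical. We report no experiments and make no claim about running time; like the objective of LDL4C, problem (3) is not convex. We also do not determine the optimal dependence on $m$ and $R$ when $R<2\log m$, or whether the logarithm in $\nu$ is necessary.

## A Proof for Lemma 2

*Gaussian perturbations.* Let $V=W+(\sigma/R)G$, where $G$ has independent standard normal entries. Fix $x$. Then $Vx=Wx+\sigma'\zeta$ with $\sigma'\le\sigma$ and $\zeta$ standard normal in $\mathbb R^m$. Put $u=h_W(x)$ and $Z=\|h_V(x)-u\|_1$. Pinsker's and Jensen's inequalities give

$$\mathbb EZ^2\le2\,\mathbb E\,\mathrm{KL}(u\|h_V(x))=2\,\mathbb E\log\sum_ju_je^{\sigma'\zeta_j}\le\sigma^2 .$$

By (4), $Z$ is a $\sigma$-Lipschitz function of $\zeta$. Such a function exceeds its mean by $\sigma y$ with probability at most $e^{-y^2/2}$ [Boucheron *et al.*, 2013, Theorem 5.6]. Since $(2\sqrt N-1)^2\ge2N-1$,

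$$\Pr\big(|\ell_V(x)-\ell_W(x)|>2\sigma\sqrt N\big)\le2e^{-N}. \tag{10}$$

*The chain.* Let $a_j=2^{-j}s$ and $\sigma_j=a_j/(4\sqrt N)$. Under $Q_W$, let $V_j=W+(\sigma_j/R)G_j$ for $1\le j\le J$, with the $G_j$ independent copies of $G$. Define

$$F_0=0,\qquad F_j(x)=f(\ell_{V_j}(x)+a_j/2,\ x).$$

Let $\xi_j$ be $F_j-F_{j-1}$ clipped to $[-a_{j-1},a_{j-1}]$, and put $\gamma_j=\eta/(Ja_{j-1}^2)$. Since $a_{j-1}\ge2\eta$, we have $\gamma_j|\xi_j|\le1/2$.

The function $\xi_j$ depends only on $(V_{j-1},V_j)$, or only on $V_1$ when $j=1$. Take as prior the law of these matrices for $W=0$. The divergence of their law under $Q_W$ from this prior is at most

$$\tfrac12R^2\|W\|_F^2(\sigma_j^{-2}+\sigma_{j-1}^{-2})=40NR^2\|W\|_F^2/a_{j-1}^2 .$$

Apply Lemma 1 to each $j$ with failure probability $\delta/J$, and use $\sum_ja_{j-1}^2\le2s^2$. With probability at least $1-\delta$, for all $W$,

$$P\,\mathbb E_{Q_W}\sum_j\xi_j\le P_n\,\mathbb E_{Q_W}\sum_j(\xi_j+\gamma_j\xi_j^2)+\frac{40NJ^2R^2\|W\|_F^2+2Js^2\log(J/\delta)}{n\eta}. \tag{11}$$

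*Comparison with $f_W$.* Fix $x$ and put $I=\mathbf 1\{\ell_W(x)\ge s/2\}$. By (10), outside an event of $Q_W$-probability at most $2Je^{-N}$, we have $|\ell_{V_j}(x)-\ell_W(x)|\le a_j/2$ for all $j$.

When these inequalities hold, $f_W\le F_j\le f_W+a_jI$ for all $j\ge1$, because $a_j\le s/2$ and $f$ vanishes below $s$. Also $0\le F_1\le sI$. Thus $|F_j-F_{j-1}|\le a_{j-1}I$ for all $j$, and no clipping occurs. Consequently

$$\sum_j\xi_j=F_J\ge f_W,\qquad \sum_j(\xi_j+\gamma_j\xi_j^2)\le f_W+2\eta I .$$

On the exceptional event we still have $|\sum_j\xi_j|\le2s\mathbf 1_B$ and $\sum_j\gamma_j\xi_j^2\le\eta\mathbf 1_B$. So each of the last two displayed inequalities fails by at most $3s\mathbf 1_B$. In $Q_W$-expectation, each therefore holds up to $6Jse^{-N}\mathbf 1_B$. Substituting into (11) gives (6). □

## B Proof for Theorem 6

In (i)–(iii), all unassigned probability mass is placed at $x=0$ with the uniform label distribution. There every model has zero loss, every prediction has zero regret, and $\Delta=1$. We draw the distribution at random and bound an average, which proves that a fixed distribution with the stated property exists.

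*(i)* Put

$$k=\lfloor m/2\rfloor,\qquad \tau=\min\Big\{\frac14,\Big(\frac{mR^2}{48n}\Big)^{\frac1{2+\alpha}}\Big\},\qquad M=\Big\lfloor\frac{R^2}{4\tau^2}\Big\rfloor .$$

Then $kM\ge mR^2/(24\tau^2)$. For $a\le k$ and $i\le M$, take orthonormal vectors $o_a,e_{a,i}$ and independent uniform signs $\sigma_{a,i}$. Arrange the labels in pairs $(a,\pm)$, giving weight zero to any unpaired label. Define

$$x_{a,i}=\frac R{\sqrt2}(o_a+e_{a,i}),\qquad w_{a,\pm}=\frac{o_a}{\sqrt2}\pm\frac{\sqrt2\,\tau}R\sum_i\sigma_{a,i}e_{a,i}. \tag{12}$$

Since $\frac12+2M\tau^2/R^2\le1$, these rows form a matrix $W\in\mathcal W$. Set $d=h_W$.

At $x_{a,i}$, the labels $(a,\pm)$ have scores $R/2\pm\tau\sigma_{a,i}>0$, and all other labels have score zero. Since $e^{R/2}\ge m$,

$$\Delta(x_{a,i})=\frac{2\sinh\tau}{2\cosh\tau+(m-2)e^{-R/2}}\ge\frac\tau2 .$$

Spread mass $(\tau/2)^\alpha$ uniformly over these $kM$ points. Then (2) holds with $A=1$.

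A given point appears in the sample with probability at most $n\tau^\alpha/(kM)\le1/2$. Its sign does not affect $d$ at any other point. So if it does not appear, every prediction there has conditional expected regret at least $\tau/4$. Hence $\mathbb E\,\mathcal E\ge\frac14(\tau/2)^{1+\alpha}$.

*(ii)* Let $t=(18n)^{-1/(3+\alpha)}$, and let $W_0$ have rows $(1,0)$ and $(0,0)$. For large $n$, the unit disc contains a segment on which $h_{W_0}=(\frac{1+t}2,\frac{1-t}2)$. Spread mass $t^\alpha$ uniformly over $M$ points of this segment.

Mark each point independently with probability $t/(1+t)$. Set $d=(0,1)$ at marked points and $d=h_{W_0}$ at the others. Condition (2) holds with $A=1$. Put $b=t^{1+\alpha}/(1+t)$.

At an unobserved point, both labels have conditional expected regret $t/(1+t)$. Given the sample and the learner's output, the contribution of the unobserved points to $\mathcal E$ has mean at least $b(1-n/M)$ and variance at most $1/M$. Thus $\mathcal E\ge b-t^{2+\alpha}$ with probability tending to one as $M\to\infty$.

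Let $Y$ be the number of marked training examples, so that $\hat L(W_0)=(1+t)Y/n$. As $M\to\infty$, the law of $Y$ tends to $\mathrm{Binomial}(n,b)$. As $n\to\infty$ we have $nb\to\infty$ and $b\to0$. By the central limit theorem, for large $n$ this binomial variable is at most $nb-\sqrt{nb}$ with probability above $0.15$.

Finally, $\sqrt{b/n}\ge3t^{2+\alpha}$ and $tb\le t^{2+\alpha}$. So $Y\le nb-\sqrt{nb}$ implies

$$\hat L(W_0)\le b+tb-\sqrt{b/n}\le b-2t^{2+\alpha}.$$

Taking $M$ large proves the claim.

*(iii)* Use (12) with $\tau=\log(mn)$ and $i\le D-2$, but with different vectors. Let $o_a$ be the unit vector at angle $2\pi a/m$ in a fixed plane. Let $e_{a,i}=e_i$ run through an orthonormal basis of the complement of this plane. The assumption on $R$ gives $W\in\mathcal W$.

For $a\ne a'$ we have $\langle o_a,o_{a'}\rangle\le1-8/m^2$. At $x_{a,i}$, the score of the label $(a,\sigma_{a,i})$ therefore exceeds every other score by at least $2\tau$. Let $d$ be the point mass on this label, so that $\ell_W(x_{a,i})\le2me^{-2\tau}\le n^{-2}$.

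Give mass $1/(2n)$ to each of $M'=\min\{k(D-2),n\}$ of these points. Each is unobserved with probability at least $1/2$, and then has conditional expected regret at least $1/2$. Hence

$$\mathbb E\,\mathcal E-\mathbb E\min_{\mathcal W}L\ge\frac{M'}{8n}-\frac{M'}{2n^3}\ge\frac{M'}{16n}.$$

The claim follows because $k(D-2)\ge mD/9$.

*(iv)* Give mass $1/2$ to each of $x=1$ and $x=1/n$. Let $W_0$ have rows $1$ and $0$, and set $d_1=h_{W_0}(1)$ and $d_{1/n}=(0,1)$. Then $\Delta\ge g=\tanh(1/2)>0.46$. In terms of the difference $w\in[-2,2]$ between the first and second rows of $W$,

$$\ell_W(1)=|\tanh(w/2)-g|,\qquad \ell_W(1/n)=1+\tanh\big(w/(2n)\big).$$

Let $\hat p$ be the sample frequency of $x=1/n$. For large $n$, the event $\hat p\le\frac12-\frac1{2\sqrt n}$ has probability at least $1/10$. On this event $\hat L(W_0)\le\hat p+\frac1{4n}$, whereas $w\le0$ implies $\hat L(W)\ge\hat p+\frac g2-\frac1{2n}$.

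For large $n$, every minimizer thus has $w>0$, and its highest label is $1$ at both points. Its excess error is

$$\frac12\ge\hat p+\frac1{2\sqrt n}\ge\hat L(\hat W)+\frac1{4\sqrt n}. \qquad\square$$

## References

[Audibert, 2007] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *NIPS*, 2007.

[Audibert and Bousquet, 2007] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

[Audibert and Tsybakov, 2007] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 2007.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Bousquet and Zhivotovskiy, 2021] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 10(4), 2021.

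[Devroye *et al.*, 1996] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[Foster and Rakhlin, 2019] D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[Geng, 2016] X. Geng. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28(7), 2016.

[Langford and Shawe-Taylor, 2002] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *NIPS*, 2002.

[Larsen and Schalburg, 2025] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[Lecué and Rigollet, 2014] G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *Annals of Statistics*, 42(1), 2014.

[Lei *et al.*, 2019] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5), 2019.

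[Liu and Yao, 1999] Y. Liu and X. Yao. Ensemble learning via negative correlation. *Neural Networks*, 12(10), 1999.

[McAllester, 2003] D. McAllester. Simplified PAC-Bayesian margin bounds. In *COLT*, 2003.

[Reeve and Kabán, 2020] H. Reeve and A. Kabán. Optimistic bounds for multi-output learning. In *ICML*, 2020.

[Sakaue *et al.*, 2024] S. Sakaue, H. Bao, T. Tsuchiya, and T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. In *COLT*, 2024.

[van der Hoeven, 2020] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In *NeurIPS*, 2020.

[Wang and Geng, 2019a] J. Wang and X. Geng. Classification with label distribution learning. In *IJCAI*, pages 3712–3718, 2019.

[Wang and Geng, 2019b] J. Wang and X. Geng. Theoretical analysis of label distribution learning. In *AAAI*, 2019.

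[Wang and Geng, 2021a] J. Wang and X. Geng. Label distribution learning machine. In *ICML*, pages 10749–10759, 2021.

[Wang and Geng, 2021b] J. Wang and X. Geng. Learn the highest label and rest label description degrees. In *IJCAI*, 2021.
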